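# SHARP ASYMPTOTICS FOR THE APPROXIMATION OF ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES BY POINT ACTUATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear elliptic control problems with measure norm cost are considered in dimensions $n=2,3$, for distributed control on convex or $C^{1,1}$ domains and for Neumann control on convex polyhedra. We determine the excess cost caused by allowing only $N$ Dirac measures, with free positions and weights. For every square integrable target, this excess multiplied by $N^{4/n}$, respectively $N^{3/(n-1)}$, converges. The limit is a universal constant times the squared $L^p$ quasi-norm, with an explicit $p<1$, of the absolutely continuous part of the optimal control. If this part is nonzero, the limiting distribution of the actuators is identified as well. The constant equals $\zeta(3)/(16\pi^3)$ for Neumann control on polygons, and it is enclosed by explicit bounds in the other cases.

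**Key words.** measure controls, sparsity, actuator placement, quantization, elliptic partial differential equation, boundary control

**AMS subject classifications.** 49K20, 49M25, 41A25, 65D32

## 1. Introduction

We are concerned with the optimal control problem

$$\min_{u\in\mathcal M(D)} J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(D)}\tag{1.1}$$

in the two settings studied by Casas, Clason, and Kunisch [7]. Here $\Omega\subset\mathbb R^n$ is a bounded domain with boundary $\Gamma$, $n\in\{2,3\}$, $\alpha>0$, $y_d\in L^2(\Omega)$, and $A=-\Delta+c_0$ with $0\le c_0\in L^\infty(\Omega)$.

- In problem $(\mathrm P)$, $D=\Omega$ is convex or of class $C^{1,1}$, and the state solves $Ay=u$ in $\Omega$, $y=0$ on $\Gamma$.
- In problem $(\mathrm P_\Gamma)$, $\Omega$ is a convex polygon or polyhedron, $D=\Gamma$, $c_0\not\equiv0$, and $Ay=0$ in $\Omega$, $\partial_\nu y=u$ on $\Gamma$. A fixed source term can be absorbed into $y_d$.

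In [7] the solution $\bar u$ is approximated by Dirac measures at the nodes of a mesh, and these are interpreted as point actuators. Such a replacement is in general unavoidable: for $(\mathrm P)$ with a bounded target, $\bar u$ has no atoms [14]. In this interpretation the resource to be counted is the number of actuators, not the mesh size. Let $\mathcal D_N$ be the set of linear combinations of at most $N$ Dirac measures at arbitrary points of $D$, and let

$$J_N=\inf_{v\in\mathcal D_N}J(v).$$

How much larger than $J(\bar u)$ is $J_N$, and where should the actuators go?

Let $f$ be the density of the absolutely continuous part of $\bar u$, with respect to volume for $(\mathrm P)$ and surface measure for $(\mathrm P_\Gamma)$. With no further assumption on the data, we prove that

$$\lim_{N\to\infty}N^{\beta}\big(J_N-J(\bar u)\big)=\frac{\Theta}{2}\Big(\int_D|f|^p\Big)^{2/p},\tag{1.2}$$

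where the constants are as follows.

| problem | $n$ | $\beta$ | $p$ | $\Theta$ |
|---|---|---|---|---|
| $(\mathrm P)$ | 2 | $2$ | $2/3$ | between $0.00316$ and $0.00372$ |
| $(\mathrm P)$ | 3 | $4/3$ | $6/7$ | between $0.00949$ and $0.01025$ |
| $(\mathrm P_\Gamma)$ | 2 | $3$ | $1/2$ | $\zeta(3)/(8\pi^3)$ |
| $(\mathrm P_\Gamma)$ | 3 | $3/2$ | $4/5$ | between $0.01688$ and $0.01793$ |

If $f\ne0$, the actuators of every asymptotically optimal sequence are distributed with density proportional to $|f|^p$. Thus their distribution does not depend on the singular part of $\bar u$, however large its mass.

Earlier work on (1.1) provides orders of convergence. For $(\mathrm P)$, Pieper and Vexler [14] improved the estimate of [7] for the discrete optimal cost to $h^{4-n}$, and to $h^2$ for bounded targets, up to logarithms. With $N\sim h^{-n}$ nodes this is $N^{-(4-n)/n}$, respectively $N^{-2/n}$. Conditional gradient methods reach $O(1/N)$ with $N$ atoms [5]. They converge linearly for regular kernels and finitely supported nondegenerate solutions [15]. The exponent $\beta$ is the one familiar from cubature in Sobolev spaces [4] and from nonlinear approximation [12, 17], and our proof of the order uses the stratified sampling idea of [12]. The new assertions are the existence and the value of the limit (1.2) and the distribution of the actuators.

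Formula (1.2) is an analogue of Zador's theorem in quantization [19, 10]; see [3, 9] for recent extensions and [6] for a location problem governed by a PDE. In classical quantization the error is a sum of local contributions. Here it is a nonlocal norm of order $-2$. Moreover, the control cost forces the weights to have prescribed signs and penalizes atoms outside a closed set about which nothing further is known. We treat the nonlocality by comparing cell problems with different boundary conditions, in the spirit of [1] and of the screening in [16]. The sign and location constraints are met by matching moments on small cells. The estimates for $\Theta$ draw on the lattice formulas of Sobolev [18] and the linear programming method of Cohn and Kumar [8].

The paper is organized as follows. Section 2 derives an identity for the excess cost, and section 3 establishes its order. The cell problem defining $\Theta$ is studied in section 4. Formula (1.2) is proved in section 5, and $\Theta$ is evaluated in section 6.

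## 2. Optimality conditions

The two problems are treated together. We set

$$(d,s,\tau)=(n,2,1)\ \text{ for }(\mathrm P),\qquad (d,s,\tau)=(n-1,\tfrac32,\tfrac12)\ \text{ for }(\mathrm P_\Gamma),$$

$$\beta=\frac{2s}{d}=1+\frac{4-n}{d},\qquad p=\frac2{1+\beta}.$$

The symbol $\mathcal L$ denotes $d$-dimensional measure, $\|u\|$ is the total variation of a measure, and $\mathcal P_2$ is the space of polynomials of degree at most two. Norms of functions are $L^2$ norms unless indicated otherwise.

Let $V=H^2(\Omega)\cap H_0^1(\Omega)$ for $(\mathrm P)$ and $V=\{\varphi\in H^2(\Omega):\partial_\nu\varphi=0\}$ for $(\mathrm P_\Gamma)$. Then $A:V\to L^2(\Omega)$ is an isomorphism [11]. The state $Su$ is defined by $(Su,A\varphi)=\langle u,\varphi\rangle$ for all $\varphi\in V$. Hence

$$\|Su\|=\max\{\langle u,\varphi\rangle:\varphi\in V,\ \|A\varphi\|\le1\}\le C\|u\|.\tag{2.1}$$

By [7, sections 2 and 5], problem (1.1) has a unique solution $\bar u$. The adjoint state $\bar\varphi\in V$, given by $A\bar\varphi=S\bar u-y_d$, satisfies

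$$|\bar\varphi|\le\alpha\ \text{ on }D,\qquad \bar\varphi=\mp\alpha\ \text{ on }\operatorname{supp}\bar u^\pm.\tag{2.2}$$

In particular, the supports of $\bar u^+$ and $\bar u^-$ are disjoint compact subsets of $D$.

**LEMMA 2.1.** *For every $v\in\mathcal M(D)$,*

$$J(v)-J(\bar u)=\frac12\|S(v-\bar u)\|^2+\big(\alpha\|v\|+\langle v,\bar\varphi\rangle\big).\tag{2.3}$$

*The term in parentheses is nonnegative. It vanishes if $\operatorname{supp}v^\pm\subset\operatorname{supp}\bar u^\pm$.*

*Proof.* Expand the square in $J(v)$ around $S\bar u$. The linear term is $\langle v-\bar u,\bar\varphi\rangle$, and $\langle\bar u,\bar\varphi\rangle=-\alpha\|\bar u\|$ by (2.2). The other assertions also follow from (2.2). ∎

We call $v$ *compatible* if $\operatorname{supp}v^\pm\subset\operatorname{supp}\bar u^\pm$. For a compatible measure $u$ we put

$$e_N(u)=\inf\{\|S(v-u)\|:v\in\mathcal D_N\text{ compatible}\}.$$

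This quantity is nonincreasing in $N$, and

$$e_{N+N'}(u+u')\le e_N(u)+e_{N'}(u'),\qquad J_N-J(\bar u)\le\tfrac12e_N(\bar u)^2.\tag{2.4}$$

*Remark 2.2.* No regularity of $\bar u$ is available in general. For $(\mathrm P)$, let $u^+$ and $u^-$ have disjoint compact supports in $\Omega$, and choose $\varphi\in C_c^\infty(\Omega)$ satisfying (2.2) for $u$. The computation above shows that $u$ is optimal for $y_d=Su-A\varphi$. For $(\mathrm P_\Gamma)$, the choice $\varphi\equiv-\alpha$ makes any $u\ge0$ optimal.

## 3. Order of approximation

We begin with a construction that preserves positivity, supports, and moments.

**LEMMA 3.1.** *Let $\mu\ge0$ be a finite measure whose support is covered by $L$ closed cubes $Q$ of a grid of side $\ell$ in $\mathbb R^n$. For every $k\ge1$ there is a measure $\nu\ge0$ with at most $10(k+L)$ atoms, all in $\operatorname{supp}\mu$, such that $\nu-\mu$ annihilates $\mathcal P_2$ and*

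$$|\langle\nu-\mu,\varphi\rangle|^2\le C\|\mu\|^2\,\frac{\ell^{4-n}}k\sum_Q\|D^2\varphi\|_{L^2(Q)}^2\qquad\forall\varphi\in H^2(\mathbb R^n).$$

*Proof.* Write $\mu=\sum\mu_Q$ with $\mu_Q\ge0$ supported in $Q$, and omit the zero terms. Let $\mathcal K_Q$ be the set of nonnegative measures on $\operatorname{supp}\mu_Q$ that agree with $\mu_Q$ on $\mathcal P_2$. It is convex, weakly\* compact, and metrizable.

Its extreme points have at most $\dim\mathcal P_2\le10$ points in their support. Otherwise a nontrivial combination of restrictions to disjoint sets of positive measure would annihilate $\mathcal P_2$, and could be both added and subtracted. By Choquet's theorem, $\mu_Q$ is the expectation of a random extreme point.

Consider the Hilbert space of functionals on $H^2(Q)$ that annihilate affine functions, with the norm dual to $\|D^2\cdot\|_{L^2(Q)}$. The Sobolev and Poincaré inequalities show that the elements of $\mathcal K_Q-\mu_Q$ have norm at most $C\ell^{2-n/2}\|\mu_Q\|$. Let $\nu_Q$ be the average of $k_Q=\lceil k\|\mu_Q\|/\|\mu\|\rceil$ independent copies of the random extreme point. The expected squared norm of $\nu_Q-\mu_Q$ is at most

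$$C\ell^{4-n}\|\mu_Q\|^2/k_Q\le C\ell^{4-n}\|\mu_Q\|\,\|\mu\|/k.$$

Choose realizations satisfying this bound and set $\nu=\sum\nu_Q$. The claim follows from $\sum k_Q\le k+L$ and the Cauchy–Schwarz inequality. ∎

**THEOREM 3.2.** *There is a constant $C$, independent of $\alpha$ and $y_d$, such that*

$$e_N(u)\le C\|u\|N^{-\beta/2}$$

*for all $N\ge1$ and all compatible $u$. If $u$ is singular with respect to $\mathcal L$, then $e_N(u)=o(N^{-\beta/2})$. In particular, $J_N-J(\bar u)\le C\|\bar u\|^2N^{-\beta}$.*

*Proof.* Let $L(\ell)$ be the number of cubes of side $\ell$ in a grid that meet $\operatorname{supp}u$. Apply Lemma 3.1 to $u^+$ and $u^-$, and extend the test functions in (2.1) to $H^2(\mathbb R^n)$. This gives

$$e_{40k}(u)^2\le C\|u\|^2\ell^{4-n}/k\qquad\text{whenever }L(\ell)\le k.\tag{3.1}$$

Since $L(\ell)\le C\ell^{-d}$ for $\ell\le1$, we may take $\ell$ proportional to $k^{-1/d}$. This proves the first estimate for large $N$. For the remaining $N$, take $v=0$.

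If $\mathcal L(\operatorname{supp}u)=0$, the measure of the $\ell$-neighborhood of this compact set in $D$ tends to zero with $\ell$. Hence $L(\ell)=o(\ell^{-d})$. For any $\delta>0$ we can then use $\ell=\delta k^{-1/d}$ in (3.1) when $k$ is large, so $e_N(u)=o(N^{-\beta/2})$.

A general singular measure is the sum of its restriction to a compact null set and a remainder of arbitrarily small norm. We conclude by (2.4) and the first estimate. ∎

For singular controls of a definite dimension, the order can be made precise.

**PROPOSITION 3.3.** *Consider $(\mathrm P)$, and let $\bar u\ne0$ and $0<t\le n$. Assume that, for all $\ell\le1$, the support of $\bar u$ can be covered by $C\ell^{-t}$ cubes of side $\ell$, and that every such cube has $|\bar u|$-measure at most $C\ell^t$. Then $J_N-J(\bar u)$ is bounded above and below by positive multiples of $N^{-1-(4-n)/t}$.*

*Proof.* The upper bound follows from (3.1). For the lower bound, assume that $\bar u^+\neq0$, the other case being symmetric, and let $v\in\mathcal D_N$. Take a grid of half-open cubes of side $\ell=\delta N^{-1/t}$, and discard each cube whose concentric triple contains an atom of $v$. The discarded cubes have $\bar u^+$-measure at most $C\delta^t$, which is less than $\|\bar u^+\|/2$ for a small fixed $\delta$.

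For the other cubes put $m_Q=\bar u^+(Q)$, and let $\varphi=\sum m_Q\psi_Q$. Here $\psi_Q\ge0$ is a rescaled smooth bump, equal to one on $Q$ and supported in its triple. For small $\delta$, the support of $\varphi$ lies in $\Omega\setminus\operatorname{supp}\bar u^-$. Thus

$$\langle\bar u-v,\varphi\rangle\ge\sum m_Q^2,\qquad\|A\varphi\|^2\le C\ell^{n-4}\sum m_Q^2.$$

At most $C\ell^{-t}$ of the $m_Q$ are nonzero, so $\sum m_Q^2\ge c\ell^t$. Now (2.1) and (2.3) give $J(v)-J(\bar u)\ge c\ell^{4-n+t}$. ∎

*Remark 3.4.* Freedom of placement is essential. Suppose that in $(\mathrm P)$ the control $\bar u$ has an atom at distance at least $ch$ from the nodes of a mesh. Testing with a single bump shows that, for small $h$, every combination of nodal Dirac measures has excess cost at least $c'h^{4-n}$. With $N\sim h^{-n}$ nodes, this is $N$ times the order in Theorem 3.2.

## 4. The cell problem

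Let $\widehat Q=(0,1)^n$ be the reference cell. We define its *base* $F$ and two spaces of test functions.

- For $(\mathrm P)$, $F=[0,1]^n$, $X=H^2(\widehat Q)$, and $X_0=H_0^2(\widehat Q)$.
- For $(\mathrm P_\Gamma)$, $F=[0,1]^{n-1}\times\{0\}$ and $X=\{\varphi\in H^2(\widehat Q):\partial_n\varphi=0\text{ on }F\}$. The space $X_0$ consists of the restrictions to $\widehat Q$ of those functions in $H_0^2((0,1)^{n-1}\times(-1,1))$ that are even in $x_n$.

In both cases $\|D^2\varphi\|=\|\Delta\varphi\|$ on $X_0$. For a measure $\sigma$ on $F$, let $\|\sigma\|_*$ and $\|\sigma\|_0$ be the suprema of $\langle\sigma,\varphi\rangle$ over the functions with $\|D^2\varphi\|\le1$ in $X$ and in $X_0$, respectively. The first is finite exactly when $\sigma$ annihilates affine functions.

The corresponding norms on a cell $Q$ of side $\ell$ carry the additional subscript $Q$. If $\sigma$ is a measure on the base of $Q$, let $\sigma^Q$ be its image on $F$, multiplied by $\ell^{-d}$. Scaling gives

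$$\|\sigma\|_{*,Q}^2=\ell^{d+d\beta}\|\sigma^Q\|_*^2,\qquad\|\sigma\|_{0,Q}^2=\ell^{d+d\beta}\|\sigma^Q\|_0^2.\tag{4.1}$$

In the next three definitions $\nu$ is a nonnegative combination of at most $k$ Dirac measures, $\mu\geq0$ is a measure on $F$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$:

$$\underline\gamma_k=\inf\{\|\nu-\mathcal L\|_0^2:\operatorname{supp}\nu\subset F\},$$

$$\gamma_k=\inf\Big\{\tau\sum_{j\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\nu(j)|^2}{(2\pi|j|)^{2s}}:\nu\text{ a probability measure on }\mathbb T^d\Big\},$$

$$\overline\gamma_k(\mu)=\inf\{\|\nu-\mu\|_*^2:\operatorname{supp}\nu\subset\operatorname{supp}\mu,\ \nu-\mu\text{ annihilates }\mathcal P_2\}.$$

We abbreviate $\overline\gamma_k=\overline\gamma_k(\mathcal L)$. Lemma 3.1, applied with the $r^d$ subcubes of side $1/r$ that cover $F$, shows that

$$\overline\gamma_k(\mu)\le C\|\mu\|^2k^{-\beta}\qquad(k\ge20).\tag{4.2}$$

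For these $k$ the infimum is attained, by weak\* compactness.

The series defining $\gamma_k$ is also a squared dual norm of $\nu-\mathcal L$ with respect to $\|D^2\varphi\|$. For $(\mathrm P)$ the test functions live on $\mathbb T^n$. For $(\mathrm P_\Gamma)$ they live on $\mathbb T^{n-1}\times(0,\infty)$ and satisfy $\partial_n\varphi=0$ at $x_n=0$. In the latter case the assertion follows by even reflection from

$$2\int_{\mathbb R}\frac{dt}{2\pi(\kappa^2+t^2)^2}=\frac1{2\kappa^3}.$$

Functions in $X_0$ extend to such test functions with the same seminorm, and such test functions restrict to elements of $X$. Therefore

$$\underline\gamma_k\le\gamma_k\le\overline\gamma_k.\tag{4.3}$$

**THEOREM 4.1.** *The sequences $k^\beta\underline\gamma_k$, $k^\beta\gamma_k$, and $k^\beta\overline\gamma_k$ converge to the same finite limit $\Theta$.*

*Proof.* Divide $F$ into $r^d$ equal cubes and place a rescaled copy of an admissible measure in each. By (4.1) and the Cauchy–Schwarz inequality, $\overline\gamma_{r^dk}\le r^{-d\beta}\overline\gamma_k$. Since $\overline\gamma_k$ is nonincreasing, it follows that $k^\beta\overline\gamma_k$ converges to $\Theta:=\inf_kk^\beta\overline\gamma_k<\infty$. In view of (4.3), it remains to prove that

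$$\Theta\le\Theta_0:=\liminf_{k\to\infty} k^\beta\underline\gamma_k.$$

Along a subsequence, choose admissible measures $\nu_k$ such that $z_k=k^{\beta/2}(\nu_k-\mathcal L)$ satisfies $\|z_k\|_0^2\to\Theta_0$ and $z_k\rightharpoonup z$ in the Hilbert space $X_0^*$. We shall modify $\nu_k$ so that it becomes admissible for $\overline\gamma$.

Fix $\delta,\eta\in(0,1)$. Choose a smooth function $0\le\chi\le1$ with $\chi X\subset X_0$ and $\int_F(1-\chi)\,d\mathcal L\le\eta$. For $(\mathrm P_\Gamma)$ it is taken independent of $x_n$ near $F$.

A function in $X_0$ that is annihilated by all measures $g\mathcal L$, $g\in C(F)$, vanishes on $F$, and so it is annihilated by $z$. By the Hahn–Banach theorem, for any $\varepsilon>0$ there is $g\in C(F)$ with $\|z-g\mathcal L\|_0\le\varepsilon$. For $r_k=z_k-g\mathcal L$ we obtain

$$\lim\|r_k\|_0^2=\Theta_0-\|z\|_0^2+\|z-g\mathcal L\|_0^2\le\Theta_0+\varepsilon^2.$$

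Let $q_k$ be the quadratic polynomial on $F$ for which $\sigma_k=\chi r_k-q_k\mathcal L$ annihilates $\mathcal P_2$. Since $r_k\rightharpoonup z-g\mathcal L$, we have $\limsup\|q_k\|_\infty\le C_\chi\varepsilon$. We claim that

$$\limsup\|\sigma_k\|_*\le\sqrt{\Theta_0}+C_\chi\varepsilon.\tag{4.4}$$

Let $\varphi_k\in X$ satisfy $\|D^2\varphi_k\|\le1$ and $\langle\sigma_k,\varphi_k\rangle=\|\sigma_k\|_*$. After subtracting affine functions belonging to $X$, we may assume $\|\varphi_k\|_{H^2}\le C$. Pass to a subsequence that realizes the upper limit and satisfies $\varphi_k\rightharpoonup\varphi$. Then

$$\|\sigma_k\|_*=\langle r_k,\chi(\varphi_k-\varphi)\rangle+\langle r_k,\chi\varphi\rangle-\int_Fq_k\varphi_k\,d\mathcal L.$$

The last two terms have upper limit at most $C_\chi\varepsilon$. Since $\varphi_k\to\varphi$ in $H^1$,

$$\limsup\|D^2(\chi(\varphi_k-\varphi))\|\le\limsup\|D^2(\varphi_k-\varphi)\|\le1.$$

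This proves (4.4).

Next we write

$$k^{-\beta/2}\sigma_k=\chi\nu_k-h_k\mathcal L,\qquad h_k=\chi+k^{-\beta/2}(\chi g+q_k).$$

The functions $h_k$ converge uniformly to $\chi$. Hence, for large $k$, the measure $\mu_k=(1-(1-\eta)h_k)\mathcal L$ is nonnegative and has mass at most $3\eta$. By (4.2) there is $\nu_k'\ge0$ with at most $\delta k$ atoms and the same moments up to order two as $\mu_k$, such that $\|\nu_k'-\mu_k\|_*\le C\eta(\delta k)^{-\beta/2}$.

The measure $\nu_k''=(1-\eta)\chi\nu_k+\nu_k'$ is nonnegative and has at most $(1+\delta)k$ atoms. Moreover,

$$\nu_k''-\mathcal L=(1-\eta)k^{-\beta/2}\sigma_k+(\nu_k'-\mu_k)$$

annihilates $\mathcal P_2$. Consequently,

$$\sqrt\Theta\le(1+\delta)^{\beta/2}\big(\sqrt{\Theta_0}+C_\chi\varepsilon+C\eta\delta^{-\beta/2}\big).$$

Let $\varepsilon$, $\eta$, and $\delta$ tend to zero in this order. ∎

The following stability property allows us to keep the atoms in the support of an irregular control.

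**LEMMA 4.2.** *Let $\mu_i\ge0$ be measures on $F$ converging weakly\* to $a\mathcal L$, where $a\geq 0$, and let $k\ge20$. Then*

$$\limsup_{i\to\infty}\overline\gamma_{k+27}(\mu_i)\le a^2\overline\gamma_k.$$

*Proof.* For $a=0$ this follows from (4.2). By homogeneity we may therefore assume $a=1$.

Let $\nu$ attain $\overline\gamma_k$, and let $\nu_G$ be the tensor product of the three-point Gauss rules on $F$. It has $3^d\le27$ nodes and positive weights. It is exact on $\mathcal P_2$, and no nonzero quadratic polynomial on $F$ vanishes at all its nodes. For $0<\theta<1$, put $\nu^\theta=(1-\theta)\nu+\theta\nu_G$.

Move each atom of $\nu^\theta$ to a nearest point of $\operatorname{supp}\mu_i$. The displacements tend to zero because $\mu_i\overset*\rightharpoonup\mathcal L$. The moments of the resulting measure differ from those of $\mu_i$ by $o(1)$. The moment matrix of the displaced Gauss nodes converges to a matrix of full rank, so this difference can be removed by changing their weights by $o(1)$. For large $i$ these weights remain positive.

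We obtain admissible measures $\nu_i\overset*\rightharpoonup\nu^\theta$. The embedding of $H^2(\widehat Q)$ into the continuous functions is compact, and hence $\|\nu_i-\mu_i\|_*\to\|\nu^\theta-\mathcal L\|_*$. Finally, let $\theta\to0$. ∎

## 5. Asymptotic error and distribution of the actuators

Write $\bar u=f\mathcal L+u_s$ with $u_s$ singular, and set $Z=\int_D|f|^p\,d\mathcal L$. This number is finite because $p<1$. To a control $v_N\in\mathcal D_N$ we associate the measure

$$\rho_N=\frac1N\sum_{x\in\operatorname{supp}v_N}\delta_x,$$

which records the positions of its actuators.

**THEOREM 5.1.** *For both $(\mathrm P)$ and $(\mathrm P_\Gamma)$, and for all $\alpha>0$ and $y_d\in L^2(\Omega)$,*

$$\lim_{N\to\infty}N^\beta\big(J_N-J(\bar u)\big)=\frac\Theta2Z^{1+\beta}.\tag{5.1}$$

*If $Z>0$ and $v_N\in\mathcal D_N$ satisfies $J(v_N)-J_N=o(N^{-\beta})$, then*

$$\rho_N\overset*\rightharpoonup Z^{-1}|f|^p\mathcal L\quad\text{in }C(\overline D)^*.\tag{5.2}$$

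We use here that $\Theta>0$, which is proved independently in Theorem 6.1. The proof of Theorem 5.1 rests on two lemmas with a common notation.

Let $G$ be a compact subset of $\Omega$ for $(\mathrm P)$, or of the union of the relative interiors of the faces for $(\mathrm P_\Gamma)$. Fix $M\geq1$ and put

$$\ell=(M/N)^{1/d}.$$

For $(\mathrm P)$, the cells are the cubes of a grid of side $\ell$ whose closures meet $G$. For $(\mathrm P_\Gamma)$, we take such a grid in each face and erect a cube along the inner normal on every base that meets $G$. For large $N$ the cells are disjoint and contained in $\Omega$, and each base meets at most one of the sets $\operatorname{supp}\bar u^\pm$. There are at most $C\ell^{-d}$ cells. For almost every $x$ in the union of the bases, $Q(x)$ denotes the cell whose base contains $x$.

**LEMMA 5.2.** *Assume that $f$ is bounded on $G$. Let $u_G$ be the restriction of $f\mathcal L$ to $G$, and let $Z_G=\int_G|f|^p\,d\mathcal L$. Then*

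$$\limsup_{N\to\infty}N^\beta e_N(u_G)^2\le\Theta Z_G^{1+\beta}.$$

*Proof.* We may assume $Z_G>0$. Let $\varrho=|f|^p/Z_G$ on $G$ and $\varrho=0$ elsewhere, and let $\varrho_Q$ be its mean over the base of $Q$. We assign

$$k_Q=\lceil M\varrho_Q\rceil+48$$

atoms to $Q$. Their total number is at most $(1+C/M)N$.

On each base $u_G$ has a fixed sign. We replace it there by a rescaled minimizer for $\overline\gamma_{k_Q}(|u_G|^Q)$, taken with that sign. This produces a compatible measure $v$. Write $\sigma_N=v-u_G=\sum\sigma_{N,Q}$ as the sum of the errors of the cells, and put $E_N^2=\sum\|\sigma_{N,Q}\|_{*,Q}^2$. By (4.1),

$$N^\beta E_N^2=M^\beta\int\overline\gamma_{k_{Q(x)}}\big(|u_G|^{Q(x)}\big)\,d\mathcal L(x),$$

where the integrand is set to zero outside the bases. It is uniformly bounded by (4.2).

By Lebesgue's differentiation theorem, the integrand tends to zero almost everywhere outside $G$. For almost every $x\in G$, we have $|u_G|^{Q(x)}\to|f(x)|\mathcal L$ and, for large $N$, $k_{Q(x)}\ge\lceil M\varrho(x)\rceil+47$. Lemma 4.2 and the reverse Fatou lemma give

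$$\limsup_{N\to\infty}N^\beta E_N^2\le\int_Gf^2M^\beta\,\overline\gamma_{\lceil M\varrho\rceil+20}\,d\mathcal L=:B_M.\tag{5.3}$$

On $\{f\ne0\}$ the last integrand is at most $Cf^2\varrho^{-\beta}=CZ_G^\beta|f|^p$. By Theorem 4.1 and dominated convergence, $B_M\to\Theta Z_G^{1+\beta}$ as $M\to\infty$.

We now show that

$$\|S\sigma_N\|\le(1+o(1))E_N\qquad(N\to\infty).\tag{5.4}$$

Let $U_N$ be the union of the cells. The Cauchy–Schwarz inequality gives

$$|\langle\sigma_N,\varphi\rangle|\le E_N\|D^2\varphi\|_{L^2(U_N)}\qquad\forall\varphi\in V.\tag{5.5}$$

For fixed $\varphi\in V$ we even have $\langle\sigma_N,\varphi\rangle=o(1)E_N$. For $(\mathrm P_\Gamma)$ this holds because the volume of $U_N$ tends to zero. For $(\mathrm P)$, we subtract on each cell a quadratic polynomial whose Hessian is the mean of $D^2\varphi$. This does not change the pairing, and the piecewise means converge to $D^2\varphi$ in $L^2$.

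Let $\varphi_N$ attain the maximum in (2.1) for $\sigma_N$. It suffices to prove (5.4) along subsequences with $\varphi_N\rightharpoonup\varphi$ in $V$. Then $\psi_N=\varphi_N-\varphi$ tends to zero in $H^1(\Omega)$, and $\limsup\|A\psi_N\|\le1$.

Choose a smooth cutoff $0\le\chi\le1$ equal to one near $G$. For $(\mathrm P)$ it has compact support in $\Omega$. For $(\mathrm P_\Gamma)$ it is a sum of cutoffs with disjoint supports, each of which meets only the relative interior of one face and is independent of the normal variable near that face. Integration by parts, after even reflection in the second case, gives for large $N$

$$\|D^2\psi_N\|_{L^2(U_N)}\le\|D^2(\chi\psi_N)\|=\|\Delta(\chi\psi_N)\|\le\|A\psi_N\|+o(1).$$

Now (5.4) follows from $\|S\sigma_N\|=\langle\sigma_N,\varphi\rangle+\langle\sigma_N,\psi_N\rangle$ and (5.5).

By (5.3), (5.4), and the monotonicity of $e_N$, we obtain $\limsup N^\beta e_N(u_G)^2\le(1+C/M)^\beta B_M$. Let $M\to\infty$. ∎

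The lower bound is proved with a weight, which will identify the distribution of the actuators.

**LEMMA 5.3.** *Let $v_N\in\mathcal D_N$ satisfy $J(v_N)-J(\bar u)=O(N^{-\beta})$. Then, for every positive $\eta\in C(\overline D)$,*

$$\liminf_{N\to\infty}\Big[2N^\beta\big(J(v_N)-J(\bar u)\big)+\beta\langle\rho_N,\eta\rangle\Big]\ge(1+\beta)\,\Theta^{\frac1{1+\beta}}\int_D|f|^p\eta^{\frac\beta{1+\beta}}\,d\mathcal L.\tag{5.6}$$

*Proof.* Remove from $v_N$ every term $\lambda_j\delta_{x_j}$ with $\lambda_j\bar\varphi(x_j)\ge0$, and call the result $v_N'$. Each removed term contributes at least $\alpha|\lambda_j|$ to the parentheses in (2.3), and the other terms contribute nonnegative amounts. Hence $\|v_N-v_N'\|=O(N^{-\beta})$. For $\sigma_N=v_N'-\bar u$, relations (2.1) and (2.3) yield

$$N^\beta\|S\sigma_N\|^2\le2N^\beta\big(J(v_N)-J(\bar u)\big)+o(1).\tag{5.7}$$

Fix $G$ and $M$. If $\varphi_Q$ belongs to the rescaled space $X_0$ on each cell, then $\varphi=\sum\varphi_Q$, extended by zero, belongs to $V$. By Poincaré's inequality,

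$$\|A\varphi\|^2\le(1+C\ell^2)\sum\|D^2\varphi_Q\|^2.$$

Maximizing over the $\varphi_Q$ in (2.1) and using (4.1), we find

$$(1+C\ell^2)N^\beta\|S\sigma_N\|^2\ge M^\beta\int_G\|\sigma_N^{Q(x)}\|_0^2\,d\mathcal L(x).\tag{5.8}$$

Let $0<\Theta'<\Theta$. By Theorem 4.1 and the monotonicity of $\underline\gamma_k$, there is $K\geq1$ such that

$$\underline\gamma_k\ge\Theta'(k+K)^{-\beta}\qquad\forall k\ge0.$$

Let $k_N(x)$ be the number of atoms of $v_N'$ in the relative interior of the base of $Q(x)$. Atoms on its relative boundary do not act on $X_0$. Define

$$I_N(x)=M^\beta\|\sigma_N^{Q(x)}\|_0^2+\beta\eta(x)\frac{k_N(x)+K}M.$$

For almost every $x\in G$ with $f(x)\ne0$, the differentiation theorem for measures gives $\bar u^{Q(x)}\to f(x)\mathcal L$ in total variation. Moreover, $\bar\varphi(x)=-\alpha\operatorname{sign}f(x)$. Since $\bar\varphi$ is continuous, all atoms of $v_N'$ in the base of $Q(x)$ have the sign of $f(x)$ when $N$ is large. Thus

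$$\|\sigma_N^{Q(x)}\|_0\ge|f(x)|\,\underline\gamma_{k_N(x)}^{1/2}-o(1).$$

If $k_N(x)\to\infty$ along a subsequence, then $I_N(x)\to\infty$ along it. If $k_N(x)$ is bounded along a subsequence, we use the last two lower bounds with $t=(k_N(x)+K)/M$. Together these cases give

$$\liminf_{N\to\infty}I_N(x)\ge\min_{t>0}\big(\Theta'f(x)^2t^{-\beta}+\beta\eta(x)t\big)=(1+\beta)\,\Theta'^{\frac1{1+\beta}}|f(x)|^p\eta(x)^{\frac\beta{1+\beta}}.$$

The final inequality is trivial where $f(x)=0$.

Since $\ell^d/M=1/N$ and $\eta$ is uniformly continuous,

$$\int_G\eta\,\frac{k_N+K}M\,d\mathcal L\le\langle\rho_N,\eta\rangle+\frac{CK}M+o(1).$$

Combine this with (5.7), (5.8), and Fatou's lemma. Then let $M\to\infty$, let $\Theta'\to\Theta$, and let $G$ exhaust $D$ up to a null set. This proves (5.6). ∎

*Proof of Theorem 5.1.* Put $\Lambda=\Theta Z^{1+\beta}$. For $G$ as in Lemma 5.2, split

$$\bar u=u_G+u_s+u',\qquad u'=f\mathcal L-u_G.$$

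All three measures are compatible. Give $\lceil\delta N\rceil$ atoms to each of $u_s$ and $u'$, where $0<\delta<1/2$, and the rest to $u_G$. By (2.4), Theorem 3.2, and Lemma 5.2,

$$\limsup_{N\to\infty}N^{\beta/2}e_N(\bar u)\le(1-2\delta)^{-\beta/2}\sqrt\Lambda+C\delta^{-\beta/2}\|u'\|.$$

We can make $\|u'\|$ arbitrarily small by the choice of $G$, and then let $\delta\to0$. Hence $\limsup 2N^\beta(J_N-J(\bar u))\le\Lambda$. This proves (5.1) if $Z=0$.

Let $Z>0$, and take any $v_N\in\mathcal D_N$ with $J(v_N)-J_N=o(N^{-\beta})$. For $\eta\equiv\Lambda$, the right-hand side of (5.6) equals $(1+\beta)\Lambda$, while $\langle\rho_N,\eta\rangle\le\Lambda$. This gives the matching lower bound, and (5.1) follows.

Finally, let $\rho$ be a weak\* limit point of $\rho_N$, and put $\bar\rho=Z^{-1}|f|^p\mathcal L$. Let $\xi\in C(\overline D)$, and use $\eta=\Lambda(1+t\xi)$ in (5.6) for small $|t|$. By (5.1),

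$$1+\beta\int(1+t\xi)\,d\rho\ge(1+\beta)\int(1+t\xi)^{\frac\beta{1+\beta}}\,d\bar\rho.$$

At $t=0$ this shows that $\rho$ has mass at least one. Its mass is at most one, so equality holds at $t=0$. The derivatives of the two sides at $t=0$ must then agree, which means $\int\xi\,d\rho=\int\xi\,d\bar\rho$. This proves (5.2). ∎

Since $\Theta>0$, Theorem 5.1 characterizes sparsity in terms of optimal values alone: $\bar u$ is singular if and only if $J_N-J(\bar u)=o(N^{-\beta})$. For regular targets, the limit can be expressed through the data and the active set.

**COROLLARY 5.4.** *Consider $(\mathrm P)$ with $c_0=0$ and $\Delta y_d\in L^1_{\rm loc}(\Omega)$. Let $\mathcal A=\{x\in\Omega:|\bar\varphi(x)|=\alpha\}$. Then*

$$\lim_{N\to\infty}N^{4/n}\big(J_N-J(\bar u)\big)=\frac\Theta2\Big(\int_{\mathcal A}|\Delta y_d|^{\frac{2n}{n+4}}\,dx\Big)^{\frac{n+4}n}.$$

*If the integral is positive, the limiting density of the actuators in (5.2) is proportional to $|\Delta y_d|^{2n/(n+4)}$ on $\mathcal A$ and vanishes elsewhere.*

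*Proof.* Since $\bar\varphi\in H^2(\Omega)$, we have $\Delta\bar\varphi=0$ almost everywhere on $\mathcal A$. Hence $w=S\bar u-y_d$ vanishes almost everywhere there. If $w\in L^1_{\rm loc}$ and $\Delta w$ is a locally finite measure, the absolutely continuous part of $\Delta w$ vanishes almost everywhere on $\{w=0\}$; see [2]. Here $\Delta w=-\bar u-\Delta y_d$, so $f=-\Delta y_d$ almost everywhere on $\mathcal A$. Outside $\mathcal A$, (2.2) gives $f=0$. ∎

## 6. The constant

It remains to estimate $\Theta=\lim k^\beta\gamma_k$. The positivity of the weights, which the control cost enforces, is now an advantage.

**THEOREM 6.1.** *For every lattice $\mathcal R\subset\mathbb R^d$ of covolume one,*

$$\frac{\tau d}{(4\pi)^s\,\Gamma(s+1)\,(2s-d)}\le\Theta\le\frac\tau{(2\pi)^{2s}}\sum_{j\in\mathcal R\setminus\{0\}}|j|^{-2s},\tag{6.1}$$

*where $\Gamma(\cdot)$ is the gamma function. For $(\mathrm P_\Gamma)$ with $n=2$, we have $\Theta=\zeta(3)/(8\pi^3)$.*

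*Proof.* Let $\nu=\sum_{i=1}^k\lambda_i\delta_{x_i}$ be a probability measure on $\mathbb T^d$, and let $H_t$ be the periodic heat kernel. Then

$$\sum_{j\ne0}\frac{|\hat\nu(j)|^2}{(2\pi|j|)^{2s}}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\Big(\iint H_t(x-x')\,d\nu\,d\nu-1\Big)dt.\tag{6.2}$$

The term in parentheses is nonnegative, as its Fourier expansion shows. Since $H_t>0$ and $\sum\lambda_i^2\ge1/k$, it is also at least $(4\pi t)^{-d/2}/k-1$. Integrating this bound over $0<t<k^{-2/d}/(4\pi)$ gives the first inequality in (6.1).

Let $\mathcal R'\subset\mathbb Z^d$ be a sublattice of index $k$. The uniform measure on the $k$ points of $(\mathcal R')^*/\mathbb Z^d$ has Fourier coefficients equal to one on $\mathcal R'$ and zero elsewhere. Thus $k^\beta\gamma_k$ is at most the right-hand side of (6.1) for $\mathcal R=k^{-1/d}\mathcal R'$. Replacing $\mathcal R'$ by $r\mathcal R'$ and letting $r\to\infty$ proves the second inequality for this $\mathcal R$. Such lattices are dense among those of covolume one. The series depends continuously on the lattice because $2s>d$, so the inequality holds in general.

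Finally, let $d=1$ and let $k$ be even. Jacobi's product formula gives $H_t(x)=a(\cos2\pi x)$, where

$$a(z)=\prod_{i\ge1}(1-q^{2i})(1+2q^{2i-1}z+q^{4i-2}),\qquad q=e^{-4\pi^2t}.$$

The factors are affine, increasing, and positive on $[-1,1]$. Hence $a$ and all its derivatives are nonnegative there.

For such a function, the construction of Cohn and Kumar [8, sections 4–6], applied to the regular $k$-gon, provides a polynomial $b$ of degree at most $k-1$ with the following properties:

- $b\le a$ on $[-1,1]$;
- $b=a$ at the points $\cos(2\pi i/k)$, $1\le i\le k-1$;
- all Fourier coefficients $b_j$ of $b(\cos2\pi x)$ are nonnegative.

Since the weights of $\nu$ are nonnegative,

$$\iint H_t(x-x')\,d\nu\,d\nu\ge\sum_jb_j|\hat\nu(j)|^2+\big(a(1)-b(1)\big)\sum_i\lambda_i^2\ge b_0+\frac{a(1)-b(1)}k.$$

Equality holds for equally spaced points with equal weights. By (6.2), this configuration attains $\gamma_k$, and therefore

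$$\gamma_k=\frac12\sum_{j\ne0}(2\pi k|j|)^{-3}=\frac{\zeta(3)}{8\pi^3k^3}.\qquad∎$$

*Remark 6.2.* The lower bound in (6.1) equals $1/(32\pi^2)$ and $3/(32\pi^2)$ for $(\mathrm P)$ with $n=2$ and $n=3$, and $1/(6\pi^2)$ for $(\mathrm P_\Gamma)$ with $n=3$. The upper bounds in the table of section 1 use the hexagonal lattice for $d=2$ and the face-centered cubic lattice for $d=3$. In the order just listed, the lattice sums in (6.1) are $5.783\ldots$, $15.962\ldots$, and $8.892\ldots$. We do not prove that these upper bounds are attained.

## 7. Conclusion

For both control problems of [7], replacing the optimal measure by $N$ freely placed point actuators costs $\frac12\Theta\|f\|_{L^p}^2N^{-\beta}+o(N^{-\beta})$, for every square integrable target. When $f\ne0$, this determines asymptotically how many actuators a given tolerance requires and how they must be distributed. When $f=0$, the loss is of smaller order, which we have identified for distributed control under the dimension assumptions of Proposition 3.3. The constant is exact for Neumann control on convex polygons. In the other three cases its upper bound exceeds its lower bound by less than 18 percent.
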